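# A square-root limit on underestimating the sparsity level in dictionary learning via Iterative Thresholding and K residual Means

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A signal is sparse in a dictionary $\Phi=(\phi_1\dots\phi_K)\in\mathbb R^{d\times K}$ if it is a combination of a few of its unit norm columns, called atoms. Dictionary learning tries to find $\Phi$ from examples of such signals. Many algorithms for this task also need the number $S$ of atoms per signal, which is rarely known.

The local guarantees for thresholding based algorithms assume that $S$ is correct. This applies to Iterative Thresholding and K residual Means (ITKrM), [1], [2], [3], as well as to MOD and online dictionary learning, [4]. Sparse coding by $\ell_1$-minimisation tolerates small coefficients, but the radius proved in [5] is only of order $1/S^2$. If $S$ is too small, the generating dictionary can cease to be a local optimiser, both of the K-SVD criterion, [6], and of the sparse autoencoder loss, [7]. How the error grows with the misspecification is asked in [8].

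Pali, Schnass and Steinicke, [2], present their contraction theorem for ITKrM as a step towards signals whose sparsity level is known only up to an error $T$. We determine how far this extension can go for noiseless signals.

- The gap condition proposed in [2] is insufficient already for $T=1$.
- Under a two-sided version of it, ITKrM converges locally if $T$ is at most a small multiple of $\sqrt S$. This holds for incoherent dictionaries of moderate operator norm, and $T$ adds $O(T\|\Phi\|/\sqrt K)$ to the final error.
- The order $\sqrt S$ is optimal. If $T$ is a large multiple of $\sqrt S$ and $K$ is large enough, the same gap condition allows an orthonormal basis to repel arbitrarily close initialisations.

To our knowledge, neither side of this threshold was known.

## II. Dictionary learning via ITKrM with an inexact sparsity level

As in [2], the signals are
$$y=\Phi x,\qquad x_k=\sigma_k\,c(p(k)),\tag{1}$$
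with a uniformly random permutation $p$ and independent Rademacher signs $\sigma_k$. The algorithm is scale invariant, so we normalise $1=c(1)\ge c(2)\ge\dots\ge0$.

Given an estimate $\Psi$, thresholding selects the set $J$ of the $S$ largest responses $|\langle\psi_k,y\rangle|$. Let $P(\cdot)$ denote the orthogonal projection onto a column span and $\chi$ an indicator, and set
$$a=y-P(\Psi_J)y,\qquad g_k(y)=\chi(k\in J)\,\operatorname{sign}\langle\psi_k,y\rangle\,\big[a+P(\psi_k)y\big].\tag{2}$$
One iteration of ITKrM averages $g_k$ over $N$ independent signals and normalises the result to obtain $\bar\psi_k$. The *population iteration* uses $\mathbb Eg_k$ instead. Ties are broken uniformly at random.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\mu(\Phi)=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$. Besides $d(\Psi,\Phi)=\max_k\|\psi_k-\phi_k\|$, we use the distance of Ruetz and Schnass, [4],
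$$\delta(\Psi,\Phi)=\|\Psi-\Phi\|_S,\qquad\|Z\|_S=\max\Big\{\max_k\|Ze_k\|,\ \sqrt{S/K}\,\|Z\|\Big\}.$$
It satisfies $d\le\delta\le\sqrt S\,d$.

The extension proposed in [2] assumes only $c(S+T+1)/c(S-T)\ll1$. We work with the stronger condition
$$c(S+T+1)=0,\qquad c(S-T)-c(S+1)\ge\Delta,\qquad c(S)\ge\Delta.\tag{3}$$
The $S-T$ largest coefficients can then be recognised, and so can the atoms outside the support. The next $2T$ coefficients compete for $T$ places and may all be equal. For $T=0$ this is the usual model of exactly sparse signals.

## III. Contraction of ITKrM and its limits

We first show that neither inequality in (3) can be omitted. In all our examples $\Phi$ is the canonical basis of $\mathbb R^K$, and $u_k=(K-1)^{-1/2}\sum_{j\ne k}e_j$. The proofs are in the appendices.

**Proposition III.1.** *Let $\Phi$ be the canonical basis, $2\le S\le K/3$ and $0<\theta\le\pi/4$.*

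1) *Suppose that $c(S+2)=0$ and $c(S+1)>\cos\theta$. Let $\Omega_\theta$ be obtained from $\Phi$ by rotating $e_1,e_2$ in their plane by $\theta$. The population iteration maps $\Omega_\theta$ to $\Omega_{\pi/4}$, which is a fixed point.*
2) *Suppose that $c(S-1)=1$ and $c(S)=0$. Let $\psi_1=\cos\theta\,e_1+\sin\theta\,u_1$ and $\psi_k=e_k$ for $k\ge2$. The population iteration moves $\psi_1$ by $O\big(S/(\sqrt K\sin\theta)\big)$.*

Both cases satisfy the condition of [2] with $T=1$. In the first, the choice $c(S+1)=1$ sends arbitrarily close orthonormal bases to a wrong fixed point. This is an ITKrM analogue of the obstruction for flat coefficients in [6]. In the second, fixed $S$ and $\theta=1/\log K$ exclude any contraction factor below one that is independent of $K$.

Under (3), an error of order $\sqrt S$ in the sparsity level is tolerated.

**Theorem III.2.** *For every $\Delta\in(0,1]$ and $\ell\ge1$ there are $C,\eta_0>0$ with the following property. Let $K\ge3$, $0<\eta\le\eta_0$ and $r=\eta/\sqrt{\log K}$. Assume* (1), (3) *and*
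$$\mu(\Phi)\le\frac{\eta}{\log K},\qquad\|\Phi\|^2\le\frac{\eta^2K}{S\log K},\qquad T\le\eta\sqrt S,\qquad N\ge\frac{SK\log^2K}{\eta^4}.$$
*If $\delta(\Psi,\Phi)\le r$, then except with probability $K^{-\ell}$ one iteration gives*
$$\delta(\bar\Psi,\Phi)\le\tfrac12\delta(\Psi,\Phi)+\varepsilon_*,\qquad\varepsilon_*=C\left(\frac{T\|\Phi\|}{\sqrt K}+\sqrt{\frac{SK\log K}{N}}+K^{-\ell}\right)\le\frac r2.\tag{4}$$
*Hence $n$ iterations on fresh batches give $\delta\le2^{-n}r+2\varepsilon_*$, except with probability $nK^{-\ell}$.*

If $c(S+1)>0$, thresholding misses part of the support of every signal, and the theorem still applies. The local hypotheses of [2], namely $d(\Psi,\Phi)\lesssim1/\sqrt{\log K}$ and $\|\Psi\|^2\lesssim K/(S\log K)$, imply $\delta\lesssim1/\sqrt{\log K}$ for our $\Phi$. We need no assumption on $\mu(\Psi)$.

For the lower bounds we use
$$c=(\underbrace{1,\dots,1}_{S-T-1},\ \tfrac34,\ \underbrace{\tfrac12,\dots,\tfrac12}_{2T},\ 0,\dots,0),\tag{5}$$
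which satisfies (3) with $\Delta=1/4$.

**Theorem III.3.** *There is an absolute constant $c_0>0$ with the following property. Let $\Phi$ be the canonical basis, let $c$ be as in* (5)*, and let $1\le T\le c_0S$ and $S\le c_0K/\log K$. For each $0<\lambda\le S^{-1/2}$ there is a dictionary with*
$$d(\Psi,\Phi)\le3\lambda,\qquad\mu(\Psi)\le\lambda,\qquad\|\Psi\|\le1+\lambda\sqrt{2K}$$
*for which the population iteration gives*
$$\tan\angle(\bar\psi_1,\phi_1)\ge\frac T{30}\Big(\lambda+\frac1{\sqrt K}\Big).$$

Letting $\lambda\to0$ shows that the term $T\|\Phi\|/\sqrt K$ in (4) has the right order. The choice $\lambda=r/(3\sqrt S)$ gives $\delta(\Psi,\Phi)\le r$, and for $S\ge\log K$ this $\Psi$ also meets the coherence and norm conditions of [2]. Yet $d(\bar\Psi,\Phi)>r$ as soon as $T\ge200\sqrt S$ and $r\le1/2$. If $T\gg\sqrt S/r$, the new atom is nearly orthogonal to $\phi_1$.

The next theorem shows that neither a smaller radius nor more iterations remove the threshold.

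**Theorem III.4.** *There is an absolute constant $C_0$ with the following property. Let $\Phi$ be the canonical basis, let $c$ be as in* (5)*, and let*
$$C_0\sqrt S\le T\le S/2,\qquad K\ge C_0(S^2+T^4/S).$$
*Let $\Psi_\theta$ have the atoms $\cos\theta\,e_k+\sin\theta\,u_k$, and call $\Psi$ far if $d(\Psi,\Phi)>T/(21S)$.*

1) *For every $0<\theta\le1/2$, the population iteration started at $\Psi_\theta$ reaches a far dictionary within $\log_2K$ steps.*
2) *For all but countably many $\theta\in[-1/2,1/2]$, infinitely many of these iterates are far.*
3) *For every $\varepsilon>0$, the sequence* (5) *can be changed by at most $\varepsilon$ per entry, becoming strictly decreasing on its support and still satisfying* (3) *with $\Delta=1/4$, so that the following holds. From a nonempty open set of dictionaries with $d(\Psi,\Phi)<\varepsilon$, ITKrM with $N$ signals reaches a far dictionary within $\log_2K$ steps, with probability tending to one as $N\to\infty$.*

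For fixed $S$ and $T$, the error $T/(21S)$ stays constant as $K\to\infty$, whereas $T/\sqrt K$ tends to zero.

The mechanism is as follows. A small common tilt of the atoms makes thresholding prefer those competing coefficients that have one particular sign. The selected signs then sum to about $\pm T$ rather than $\pm\sqrt S$, although the generating signs are independent and unbiased. All selected atoms are corrected with the same residual, so the tilt is overcorrected by a factor of order $T^2/S$.

## IV. Conclusion

Under (3) with fixed $\Delta$, the amount by which a worst case local guarantee for ITKrM can let the sparsity level be underestimated is of order $\sqrt S$. Under the weaker condition of [2], an error of one is already too much.

We have not treated noise, or the distant, diagonally dominant initialisations of [2]. The term $T\|\Phi\|/\sqrt K$ is shown to be optimal for one iteration, and we do not know whether it is also optimal for the limiting error.

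## Appendix A. Preliminaries

Put $A=\{k:p(k)\le S-T\}$, $B=\{k:S-T<p(k)\le S+T\}$, $I=A\cup B$ and $M=S+T$. We write $\mathbf 1$ for the all ones vector.

**Lemma A.1.** *Assume* (3)*. If $|\nu\langle\psi_k,y\rangle-x_k|\le\Delta/3$ for some $\nu>0$ and all $k$, then $A\subseteq J\subseteq I$, and $\operatorname{sign}\langle\psi_k,y\rangle=\sigma_k$ for $k\in J$.*

*Proof.* Multiply all responses by $\nu$. The $S$ indices with $p(k)\le S$ have response at least $2\Delta/3$, hence so do all $k\in J$. This forces $x_k\ne0$ and the correct sign. An index in $A$ has a strictly larger response than every index with $p(j)>S$, so it is selected. ∎

**Lemma A.2.** *Let $y\in\mathbb R^n$, $t\in\mathbb R$ and $1\le|J|=m<n$. Let $a$ be the residual of $y$ after projection onto the span of $e_j+t\mathbf 1$, $j\in J$. With $X=\sum_jy_j$ and $X_J=\sum_{j\in J}y_j$,*
$$\langle\mathbf 1,a\rangle=\frac{(1+mt)X-(1+nt)X_J}{q},\qquad q=1+2mt+mnt^2>0.$$

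*Proof.* Write $a=y-\sum_{j\in J}\xi_j(e_j+t\mathbf 1)$, $\xi=\sum_j\xi_j$ and $\alpha=\langle\mathbf 1,a\rangle$. Orthogonality gives $a_j=-t\alpha$ for $j\in J$. Summing the entries of $a$ over all indices and over $J$ gives
$$\alpha=X-(1+nt)\xi,\qquad-mt\alpha=X_J-(1+mt)\xi.$$
Now eliminate $\xi$. Positivity of $q$ follows from $m<n$. ∎

Finally, put $V=\sum_{j\in B}\sigma_j$. Exactly $T+sV/2$ indices in $B$ have sign $s\in\{\pm1\}$. If $T$ indices are chosen from $B$, those of sign $s$ first, the sum $Y$ of their signs therefore satisfies
$$sY=T-\max\{0,-sV\}.\tag{6}$$

## Appendix B. Proof of Proposition III.1

1) Here $\psi_1=\cos\theta\,e_1+\sin\theta\,e_2$, $\psi_2=-\sin\theta\,e_1+\cos\theta\,e_2$, and the support has size $S+1$.

If the support contains at most one of $1,2$, both atoms have response at most $\cos\theta<c(S+1)$, so neither is selected.

If it contains both and $\sigma_1=\sigma_2$, then $\psi_1$ has response at least $c(S+1)$ and $\psi_2$ has response at most $\cos\theta$. So exactly the index $2$ is dropped from the support, and $g_1=|x_1|e_1+|x_2|e_2$. If $\sigma_1=-\sigma_2$, exactly the index $1$ is dropped, and $g_2=-|x_1|e_1+|x_2|e_2$. By exchangeability, $\mathbb Eg_1$ and $\mathbb Eg_2$ are positive multiples of $e_1+e_2$ and $e_2-e_1$.

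For $k\ge3$ we have $g_k=\chi(k\in J)(\sigma_ka+|x_k|e_k)$, and $\chi(k\in J)a$ does not depend on $\sigma_k$. Hence $\bar\psi_k=e_k$. The same argument applies with $\theta=\pi/4$.

2) If $x_1=0$, the whole support is selected, so $a=0$ and $g_1=\sin\theta\,|\langle u_1,y\rangle|\,\psi_1$. By Khintchine's inequality these signals contribute $\beta\psi_1$ to $\mathbb Eg_1$, with $\beta\gtrsim\sin\theta\sqrt{S/K}$. The other signals have probability at most $S/K$ and satisfy $\|g_1\|\le\sqrt S$. Thus $\|\bar\psi_1-\psi_1\|\le2S^{3/2}/(K\beta)$. ∎

## Appendix C. Proof of Theorem III.2

We use three known inequalities. In the first two, $I$ is a uniformly random subset of size $M$.

- **(F1)** [9, Theorem 3.1]. There is an absolute constant $C'$ with the following property. If $\alpha\ge1$ and both $\mu(\Phi)$ and $M\|\Phi\|^2/K$ are at most $1/(C'\alpha\log K)$, then $\|\Phi_I^\star\Phi_I-\mathrm{Id}\|\le1/4$ except with probability $216K^{-\alpha}$.
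- **(F2)** [10, Theorem 2.2]. Let $H_1,\dots,H_K$ be positive semidefinite $n\times n$ matrices of norm at most $L$. If $t\ge2e(M/K)\|\sum_jH_j\|$, then $\mathbb P(\|\sum_{j\in I}H_j\|\ge t)\le n2^{-t/L}$.
- **(F3)** [11, Theorem 3.3]. Independent centred vectors with $\|X_n\|\le L$ and $\sum_n\mathbb E\|X_n\|^2\le v$ satisfy $\mathbb P(\|\sum_nX_n\|\ge t)\le2\exp(-t^2/(2v+2Lt))$.

Below, $C$ depends only on $\Delta$ and $\ell$, and $\eta_0$ is chosen last. Put $Z=\Psi-\Phi$, with columns $z_k$, and
$$\delta=\|Z\|_S,\qquad\tau=T/\sqrt S,\qquad\omega=\sqrt{S/K}\,\|\Phi\|+\delta\le2r,\qquad\gamma=\mathbb E|x_k|.$$
Then $\sqrt{S/K}\,\|\Psi\|\le\omega$ and $\max\{1,\Delta S\}/K\le\gamma\le2S/K$. Since $\|\Phi\|\ge1$, we also have $S/K\le r^2$. In particular $M\le K/4$ and $K^{-\ell}\le\eta r$.

**Step 1: partial support recovery.** Let $\mathcal G$ be the event, depending only on $I$, that

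- the singular values of $\Phi_I$ lie in $[3/4,5/4]$,
- $\|Z_I\|\le1/4$,
- $\|\Phi_{I\setminus k}^\star\phi_k\|^2\le\eta/\log K$ for all $k$.

The first condition is covered by (F1). For the second, apply (F2) to $z_jz_j^\star$ on the span of the $z_j$, with $L=r^2$ and $t=1/16$. For the third, apply it to the scalars $\chi(j\ne k)\langle\phi_j,\phi_k\rangle^2$, with $L=\eta^2/\log^2K$ and $t=\eta/\log K$.

On $\mathcal G$, the singular values of $\Psi_I$ lie in $[1/2,3/2]$, and $\|\Phi_{I\setminus k}^\star\psi_k\|^2\le4\eta/\log K$. Moreover,
$$\langle\psi_k,y\rangle-x_k=-\tfrac12\|z_k\|^2x_k+\sum_{j\in I\setminus k}x_j\langle\psi_k,\phi_j\rangle.$$
As in [12], we apply Hoeffding's inequality to the signs. On $\mathcal G$, the last sum exceeds $\Delta/4$ in modulus with conditional probability at most $2K^{-\Delta^2/(128\eta)}$.

Let $\mathcal E\subseteq\mathcal G$ be the event that, in addition, the hypothesis of Lemma A.1 holds with $\nu=1$. For small $\eta_0$ we obtain $\mathbb P(\mathcal E^c)\le K^{-\ell-3}$. On $\mathcal E$, the dropped set $D=I\setminus J$ consists of $T$ elements of $B$. It may depend on the signs in any way.

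**Step 2: splitting the residual.** Write $P_F=P(\Psi_F)$ for an index set $F$, and $Q_A=\mathrm{Id}-P_A$. On $\mathcal E$, let $P_Jy=\Psi\hat x$ with $\hat x$ supported on $J$, and let $h=(x-\hat x)_B$. Since $a=Q_Aa$, on $\mathcal E$ we have $a=a_0+a_1$, where
$$a_0=-\chi_{\mathcal G}Q_AZx,\qquad a_1=\chi_{\mathcal E}Q_A\Psi_Bh.$$

We bound $h$ independently of $D$. The smallest singular value of $Q_A\Psi_B$ is at least that of $\Psi_I$, and $Q_A\Psi_B\hat x_B=(P_J-P_A)y$. Hence
$$\|h\|\le\sqrt{2T}+2\|(P_I-P_A)y\|.$$
On $\mathcal G$, the projection $P_I-P_A$ has rank $2T$, and it depends only on $p$. Averaging over the signs gives
$$\mathbb E\big(\chi_{\mathcal E}\|h\|^2\mid p\big)\le4T+8\chi_{\mathcal G}\|(P_I-P_A)\Phi_I\|_F^2\le CT.\tag{7}$$

**Step 3: second moments.** If $F$ is a uniformly random $n$-subset of a set of at least $K/2$ indices, then
$$\mathbb E\|\Psi_F^\star w\|^2\le(2n/K)\|\Psi\|^2\|w\|^2,$$
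and likewise for $Z$. For unit vectors $w\in\mathbb R^d$ we deduce
$$\mathbb E\chi_{\mathcal G}\|P_Aw\|^2\le C\omega^2,\qquad\mathbb E\langle w,a_0\rangle^2\le C\omega^2,\qquad\mathbb E\langle w,a_1\rangle^2\le C\tau^2\omega^2.\tag{8}$$
The first bound uses $\|P_Aw\|\le2\|\Psi_A^\star w\|$ on $\mathcal G$. For the second, average over the signs and use $\|Z_I^\star Q_Aw\|\le\|Z_I^\star w\|+\|P_Aw\|/4$ on $\mathcal G$. For the third, use (7) and then condition on $A$, which gives
$$\mathbb E\langle w,a_1\rangle^2\le CT\,\mathbb E\|\Psi_B^\star Q_Aw\|^2\le CT^2\|\Psi\|^2/K.$$

Now fix $k$, take $w\perp\psi_k$, and condition on $k\in A$ or on $k\in B$. The other indices remain uniformly distributed. The index $k$ contributes nothing to $\|\Psi_A^\star w\|^2$ and at most $\delta^2$ to $\|Z_I^\star w\|^2$. So (8) remains valid, except for its third bound when $k\in B$. In that case there is the extra term $\langle\psi_k,Q_Aw\rangle^2\le\|P_Aw\|^2$, and the first bound gives
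$$\mathbb E\big(\langle w,a_1\rangle^2\mid k\in B\big)\le CT\omega^2.\tag{9}$$

Let $s_F\in\mathbb R^K$ equal $\sigma$ on $F$ and zero elsewhere, and let $\Lambda=\operatorname{diag}(|x_k|)$. For unit vectors $v\in\mathbb R^K$,
$$\mathbb E\chi_{\mathcal E}\langle v,s_D\rangle^2\le\frac{2T^2}K,\qquad\mathbb E\chi_{\mathcal E}\langle v,s_J\rangle^2\le\frac{CS}K,\qquad\mathbb E\|Z\Lambda v\|^2\le\frac{CS}K\delta^2.\tag{10}$$
The first bound follows from $\langle v,s_D\rangle^2\le T\|v_B\|^2$. The second follows from $s_J=s_I-s_D$, $\mathbb E\langle v,s_I\rangle^2=M/K$ and $T^2\le S$. For the third, exchangeability gives
$$\mathbb E\|Z\Lambda v\|^2\le\mathbb E|x_1x_2|\,\|Zv\|^2+\mathbb Ex_1^2\,\delta^2\le(M/K)^2\|Z\|^2+(M/K)\delta^2.$$

**Step 4: the mean residual.** Let $W=\mathbb E[\chi_{\mathcal E}\,a\,s_J^\star]$. We claim that
$$\|W+\gamma Z\|_S\le C\gamma(\omega\delta+\omega\tau+K^{-\ell}).\tag{11}$$
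Since $\mathbb E(xs_I^\star\mid p)=\Lambda$ and $\mathbb E\Lambda=\gamma\,\mathrm{Id}$,
$$W+\gamma Z=\underbrace{\mathbb E[\chi_{\mathcal G}P_AZ\Lambda]}_{W_1}-\underbrace{\mathbb E[\chi_{\mathcal E}a_0s_D^\star]}_{W_2}+\underbrace{\mathbb E[a_1s_J^\star]}_{W_3}+W_4.$$
Here $W_4=\mathbb E[\chi_{\mathcal G^c}Z\Lambda]-\mathbb E[\chi_{\mathcal E^c}a_0s_I^\star]$ has norm at most $2MK^{-\ell-3}\le\gamma K^{-\ell}$.

For the operator norm, apply the Cauchy–Schwarz inequality to $w^\star W_iv$ and use (8) and (10). This gives
$$\|W_1\|\le C\omega\delta\sqrt{S/K},\qquad\|W_2\|+\|W_3\|\le C\omega\tau\sqrt{S/K}.$$

For column $k$, note that $a\perp\psi_k$ whenever $k\in J$. Therefore
$$\langle\psi_k,(W+\gamma Z)e_k\rangle=\gamma\|z_k\|^2/2\le\gamma\omega\delta.$$
For unit $w\perp\psi_k$, the conditional bounds of Step 3 give
$$|w^\star W_1e_k|\le C\frac MK\omega\delta,\qquad|w^\star W_2e_k|\le C\frac TK\omega,\qquad|w^\star W_3e_k|\le C\frac SK\tau\omega+C\frac TK\sqrt T\omega.$$
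As $T\le T^{3/2}\le S\tau$, this proves (11).

**Step 5: sampling and normalisation.** We have $\mathbb E[\chi_{\mathcal E}g_k]=We_k+b_k\psi_k$, where $b_k=\mathbb E[\chi_{\mathcal E}\chi(k\in J)|\langle\psi_k,y\rangle|]$. Moreover,
$$\mathbb E\big[\chi(k\in A)\sigma_k\langle\psi_k,y\rangle\big]=\big(1-\tfrac12\|z_k\|^2\big)\frac1K\sum_{i\le S-T}c(i).$$
On $\mathcal E$ all responses are at most $4/3$, and $\mathbb P(k\in B)=2T/K$. Hence
$$|b_k-\gamma|\le\gamma\delta^2+5T/K+MK^{-\ell-3}\le C\eta\gamma.$$

For $k\in J$, the bracket in (2) is an orthogonal projection of $y$. So $\|g_k\|\le M$ always, and $\|g_k\|^2\le2M\chi(k\in I)$ on $\mathcal E$. This gives $\mathbb E\|g_k\|^2\le CS^2/K$. By (F3) and $N\ge K\log K$, except with probability $K^{-\ell}$ all $K$ sample means are within $C\gamma\sqrt{K\log K/N}$ of their expectations.

Put $\varepsilon_N=\sqrt{SK\log K/N}\le\eta r$. The norm $\|\cdot\|_S$ is at most $\sqrt S$ times the largest column norm. So the matrix $G$ of sample means satisfies
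$$G=\Psi\operatorname{diag}(b)-\gamma Z+\Xi,\qquad\|\Xi\|_S\le C\gamma(\omega\delta+\omega\tau+\varepsilon_N+K^{-\ell}).$$
Thus $G\operatorname{diag}(b)^{-1}=\Phi+\tilde Z$, where $\tilde Z=Z\operatorname{diag}(1-\gamma/b_k)+\Xi\operatorname{diag}(b)^{-1}$. Since $\omega\tau=T\|\Phi\|/\sqrt K+\tau\delta$,
$$\|\tilde Z\|_S\le C\eta\delta+C\big(T\|\Phi\|/\sqrt K+\varepsilon_N+K^{-\ell}\big)\le C\eta r\le\tfrac12.$$

The factors $n_k=\|\phi_k+\tilde z_k\|^{-1}$ satisfy $n_k\le2$ and $|n_k-1|\le2\|\tilde z_k\|$. As $\|\Phi\|_S=1$,
$$\|\bar\Psi-\Phi\|_S=\|\tilde Z\operatorname{diag}(n_k)+\Phi\operatorname{diag}(n_k-1)\|_S\le4\|\tilde Z\|_S.$$
For small $\eta_0$ this is (4). The new dictionary again satisfies $\delta\le r$, so the bound can be iterated. ∎

## Appendix D. Proof of Theorem III.3

Put $n=K-1$, $t=\lambda/\sqrt n$ and
$$\psi_1=e_1,\qquad\psi_j=(e_j+\lambda u_1+\lambda e_1)/\nu\quad(j\ge2),\qquad\nu^2=1+2t+2\lambda^2.$$
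Since $S\ge1/c_0$, both $\lambda$ and $1/n$ are small. The inner products of distinct atoms are $\lambda/\nu$ and $(2t+2\lambda^2)/\nu^2$. Before normalisation, $\Psi-\Phi$ has rank one and columns of norm at most $\sqrt2\lambda$. This gives the three stated bounds on $\Psi$.

Let $X=\sum_{j\ge2}x_j$. For $j\ge2$,
$$\nu\langle\psi_j,y\rangle=x_j+\lambda(x_1+X/\sqrt n).$$
By Hoeffding's inequality, the event $\mathcal E=\{|X|<\sqrt n/2\}$ fails with probability at most $2e^{-n/(16S)}\le K^{-5}$. On $\mathcal E$ we have $|\langle\psi_k,y\rangle-x_k|\le2\lambda\le1/12$ for all $k$, so Lemma A.1 applies.

If $1\in J$, then $a$ is the residual of $(x_j)_{j\ge2}\in\mathbb R^n$ with respect to the vectors $e_j+t\mathbf 1$, $j\in J\setminus1$. Lemma A.2 with $m=S-1$ gives
$$\alpha:=\sqrt n\,\langle u_1,a\rangle=\frac{(1+mt)X-(1+nt)X_{J\setminus1}}q,\qquad1\le q\le4.$$

*Case $1\in A$.* On $\mathcal E$ the shift $\lambda(x_1+X/\sqrt n)$ has sign $\sigma_1$, so the indices in $B$ of sign $\sigma_1$ are selected first. Let $\alpha^*$ be the value of $\alpha$ when $J$ is formed by this rule for every signal, also outside $\mathcal E$. The sign $\sigma_1$ is independent of $X$, $V$ and $\sum_{j\in A\setminus1}x_j$. Pairing the terms of $V$ shows that $\mathbb E|V|\le T$. By (6),
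$$\mathbb E(\sigma_1\alpha^*\mid1\in A)=-\frac{1+nt}{2q}\Big(T-\tfrac12\mathbb E|V|\Big)\le-\frac{(1+nt)T}{4q}.$$

*Case $1\in B\cap J$.* On $\mathcal E$ we have $|\alpha|\le2(1+nt)(|\sum_{j\in A}x_j|+T)/q$. Given $1\in B$, this bound has mean at most $2(1+nt)(\sqrt S+T)/q$.

Both $|\alpha|$ and $|\alpha^*|$ are at most $\sqrt n\|y\|\le K$, so the event $\mathcal E^c$ costs at most $2K^{-4}$. For small $c_0$,
$$\sqrt n\,\langle u_1,\mathbb Eg_1\rangle\le-\frac{(1+nt)T}{qK}\Big[\frac{S-T}4-4(\sqrt S+T)\Big]+2K^{-4}\le-\frac{(1+nt)ST}{30K}.$$
On the other hand, $0<\langle e_1,\mathbb Eg_1\rangle\le\mathbb E|x_1|\le S/K$. The tangent of the angle is therefore at least $T(1+nt)/(30\sqrt n)=T(n^{-1/2}+\lambda)/30$. ∎

## Appendix E. Proof of Theorem III.4

Put $\tau=T/\sqrt S\ge C_0$. Here $o(1)$ denotes quantities that tend to zero as $C_0\to\infty$, uniformly in all other parameters. We work on the interval
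$$\Theta=\big\{|\theta|<\pi/2:\ |\tan\theta|\le2+2\tau^2/\sqrt S\big\}.$$

**Step 1: an exact scalar recursion.** The atoms of $\Psi_\theta$ are $(e_k+t\mathbf 1)/\nu$, where
$$t=\frac{\tan\theta}{\sqrt{K-1}-\tan\theta},\qquad\lambda=t\sqrt K,\qquad\nu^2=1+2t+\lambda^2.$$
The assumption on $K$ gives $S|t|=o(1)$ on $\Theta$. With $X=\sum_jx_j$ we have $\nu\langle\psi_k,y\rangle=x_k+tX$ and $|X|\le S$, so Lemma A.1 applies to every signal. The entry $3/4$ in (5) ensures that $|X|\ge1/4$. For $\theta\ne0$, thresholding thus prefers the indices in $B$ of sign $\operatorname{sign}(tX)$.

Let $\Sigma=\sum_{j\in J}\sigma_j$, $m_1=\mathbb E[X\Sigma]$ and $m_2=\mathbb E[X_J\Sigma]$. These moments depend on $\theta$ only through its sign. With $Y$ as in (6), the variables $X$, $V$, $\Sigma-Y$ and $X_J-Y/2$ have second moments at most $S=o(T^2)$. Moreover, $T-|V|\le|Y|\le T$. Therefore
$$m_1=o(T^2),\qquad m_2=(\tfrac12+o(1))T^2.$$

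By permutation symmetry, $\mathbb Eg_k$ is a combination of $e_k$ and $u_k$ with coefficients independent of $k$. Put $\psi_k^\perp=-\sin\theta\,e_k+\cos\theta\,u_k$. Since $a\perp\psi_k$ for $k\in J$,
$$\mathbb Eg_k=\frac\beta{K\nu}\psi_k+w\psi_k^\perp,\qquad w\psi_k^\perp=\mathbb E[\chi(k\in J)\sigma_ka],$$
where
$$\beta=\mathbb E\sum_{j\in J}\sigma_j(x_j+tX)=S-\tfrac T2-\tfrac14+tm_1=S-\tfrac T2+o(S).$$
We have $\langle\mathbf 1,\psi_k^\perp\rangle=\sqrt{K-1}/\nu$. Taking inner products with $\mathbf 1$ and summing over $k$, Lemma A.2 gives
$$\frac{Kw\sqrt{K-1}}\nu=\frac{(1+St)m_1-(1+Kt)m_2}q,\qquad q=1+2St+S\lambda^2.$$
For $\theta\ne0$, the population iteration therefore maps $\Psi_\theta$ to $\Psi_{f(\theta)}$, where
$$f(\theta)=\theta-\arctan R,\qquad R=\Gamma\,(\lambda+\lambda_0),$$
$$\Gamma=\frac{\nu^2(Km_2-Sm_1)}{\sqrt{K(K-1)}\,\beta q}>0,\qquad\lambda_0=\frac{\sqrt K(m_2-m_1)}{Km_2-Sm_1}=\frac{1+o(1)}{\sqrt K}.$$
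At $\theta=0$ the selection is independent of the signs, so $f(0)=0$.

For $0<|\theta|\le1/2$ we have $1/2\le d\lambda/d\theta\le2$ and $|\lambda|\le1$, and hence
$$\frac{\tau^2}{3(1+S\lambda^2)}\le\Gamma\le\frac{2\tau^2}{1+S\lambda^2}.\tag{12}$$
Let $\Theta_0=[-8/\sqrt K,8/\sqrt K]$. On $\Theta_0\setminus\{0\}$ we get $\Gamma\ge\tau^2/4$ and $|R|\le36\tau^2/\sqrt K=o(1)$. On $\Theta\setminus\Theta_0$ the ratio $(\lambda+\lambda_0)/\lambda$ lies in $[1/2,2]$, so $R$ has the sign of $\theta$.

**Step 2: $\Theta$ is invariant.** On $\Theta_0$ we have $f=o(1)$. Elsewhere,
$$|f(\theta)|\le\max\{|\theta|,\ \arctan|R|-|\theta|\}.$$
If $|\theta|\le1/2$, then $|R|\le4\tau^2|\lambda|/(1+S\lambda^2)\le2\tau^2/\sqrt S$. If $|\theta|>1/2$, the second entry of the maximum is below $\pi/2-1/2<\arctan2$. In both cases $f(\theta)\in\Theta$.

**Step 3: escape.** Put $\theta^*=T/(20S)$. Every $\Psi_\theta$ with $\theta\in\Theta$ and $|\theta|\ge\theta^*$ is far. We use $\arctan z\ge z/2$ on $[0,1]$.

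If $0<\theta\le8/\sqrt K$, then $R\ge\tau^2/(5\sqrt K)$, so $f(\theta)<-8/\sqrt K$.

If $8/\sqrt K<|\theta|\le\theta^*$, then $S\lambda^2\le\tau^2/100$, and (12) gives $\Gamma\ge24$. Hence $|R|\ge6|\theta|$ and $|f(\theta)|\ge2|\theta|$.

So an orbit with positive starting angle is outside $\Theta_0$ after at most one step. Its modulus then at least doubles until it reaches $\theta^*$. This proves 1).

**Step 4: recurrence.** On either half of $\Theta_0\setminus\{0\}$,
$$\frac{d\log\Gamma}{d\lambda}=\frac{2/\sqrt K+2\lambda}{\nu^2}-\frac{m_1}{\beta\sqrt K}-\frac{2S/\sqrt K+2S\lambda}q=O\Big(\frac S{\sqrt K}\Big)=o(1).$$
Thus $dR/d\lambda\ge\tau^2/8$ and $f'\le1-\tau^2/32\le-2$. In particular, at most one point has its entire orbit in $[-8/\sqrt K,0)$. Furthermore, $f$ is real analytic and nonconstant on each half of $\Theta\setminus\{0\}$, so every point has at most countably many preimages.

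Suppose an orbit eventually stays in $(-\theta^*,\theta^*)$. By Step 3 it eventually stays in $[-8/\sqrt K,0]$. It must then hit either $0$ or the single point just described. Only countably many starting angles do so, which proves 2).

**Step 5: finite samples without ties.** Choose $0<\theta_0<\min\{\varepsilon,8/\sqrt K\}$, and follow its orbit up to the first $n$ with $|\theta_n|\ge\theta^*$. By Step 3, $n\le\log_2K$ and all $\theta_j$ are nonzero. For (5), uniform tie breaking has the same law as preferring the index with smaller $p(k)$.

Set $c'(i)=c(i)-(i-1)\varepsilon'$ for $i\le S+T$, and $c'(i)=0$ otherwise. For small $\varepsilon'>0$ this sequence has the stated properties. Recall that $|X|\ge1/4$ for (5). So for $\theta$ near any of $\theta_0,\dots,\theta_{n-1}$ and small $\varepsilon'$, thresholding orders $B$ first by sign and then by $p(k)$, with no ties. The selected sets and signs are thus the same as for (5). All $\Psi_J$ have full column rank, since their Gram determinants are $q/\nu^{2S}>0$. The orbit for $c'$ therefore tends to $\theta_0,\dots,\theta_n$ as $\varepsilon'\to0$. Fix $\varepsilon'$ so small that its $n$-th dictionary is far.

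There are only finitely many possible signals, and there are now no ties along the orbit. Hence the selected sets and signs are constant in a neighbourhood of each of its first $n$ dictionaries. In these neighbourhoods, one iteration depends continuously on the dictionary and on the empirical frequencies of the signals, near their true values. The law of large numbers gives 3). ∎

## References

[1] K. Schnass, "Convergence radius and sample complexity of ITKM algorithms for dictionary learning," *Applied and Computational Harmonic Analysis*, vol. 45, no. 1, pp. 22–58, 2018.

[2] M.-C. Pali, K. Schnass, and A. Steinicke, "Relaxed contractivity conditions for dictionary learning via Iterative Thresholding and K residual Means," extended abstract, 2019.

[3] M.-C. Pali and K. Schnass, "Dictionary learning - from local towards global and adaptive," *arXiv:1804.07101*.

[4] S. Ruetz and K. Schnass, "Convergence of alternating minimisation algorithms for dictionary learning," *arXiv:2304.01768*, 2023.

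[5] A. Agarwal, A. Anandkumar, P. Jain, and P. Netrapalli, "Learning sparsely used overcomplete dictionaries via alternating minimization," *arXiv:1310.7991*, 2013.

[6] K. Schnass, "On the identifiability of overcomplete dictionaries via the minimisation principle underlying K-SVD," *Applied and Computational Harmonic Analysis*, vol. 37, no. 3, pp. 464–491, 2014.

[7] D. Chanin and A. Garriga-Alonso, "Sparse but wrong: Incorrect L0 leads to incorrect features in sparse autoencoders," *arXiv:2508.16560*, 2025.

[8] X. Song et al., "Position: Mechanistic interpretability should prioritize feature consistency in SAEs," *arXiv:2505.20254*, 2025.

[9] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," *Statistics & Probability Letters*, vol. 82, no. 7, pp. 1479–1487, 2012.

[10] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Advances in Adaptive Data Analysis*, vol. 3, pp. 115–126, 2011.

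[11] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, no. 4, pp. 1679–1706, 1994.

[12] K. Schnass and P. Vandergheynst, "Average performance analysis for thresholding," *IEEE Signal Processing Letters*, vol. 14, no. 11, pp. 828–831, 2007.
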